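# For Bilevel Optimization with Strict-Saddle Lower Levels, Square-Root Damping Is Too Much: A Sharp Threshold at Exponent 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient methods for bilevel optimization (BLO) often handle a singular lower-level Hessian by adding a damping term $\mu I$. Zhang et al. (2026) combine damping with second-order stationary lower-level solutions and state an $\mathcal O(T^{-2/5})$ rate. Their metric requires $\mu$ to be at least of order $\sqrt\delta$, where $\delta$ is the lower-level residual. We determine how much damping is affordable on the multivariate version of their motivating example, a class of quartic lower levels whose saddle points are all strict. With $\mu=\delta^\alpha$, finding a small damped hypergradient is **PPAD-hard for every $\alpha\le 2/3$** and takes **polynomial time for every $\alpha>2/3$**. Hardness holds even when solutions exist, the lower level splits into blocks of at most two variables, and the algorithm chooses $\mu$. For general strict-saddle lower levels, we find a second threshold. Under a confinement condition, the damped hypergradient has a zero if there are at most two local minima, but it can be bounded away from zero with three. The latter example shows that the stated $\mathcal O(T^{-2/5})$ guarantee does not hold in general.

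## 1 Introduction

Bilevel optimization models learning tasks in which one training problem is nested inside another, such as hyperparameter tuning and data curation. It takes the form

$$
\min_{x\in\mathbb R^p,\;y\in\mathbb R^q} f(x,y)\qquad\text{subject to}\quad y\in\arg\min_{y'} g(x,y'). \tag{1}
$$

When $g(x,\cdot)$ is strongly convex, implicit differentiation gives a hypergradient, and gradient descent applies (Ghadimi and Wang, 2018; Ji et al., 2021). Without convexity, a lower-level solver can stop at a saddle point, and the Hessian in the hypergradient can be singular.

Zhang et al. (2026) address both issues with an algorithm called PROBE. Its inner loop finds an approximate second-order stationary point (SOSP). Its outer loop follows a hypergradient damped by $\mu$, with $\mu\to0$. They illustrate the method on

$$
f(x,y)=(x-2)^2+y^2,\qquad g(x,y)=\tfrac14y^4-\tfrac12xy^2. \tag{2}
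$$

The case for shrinking $\mu$ is that the damping bias is $\mathcal O(\mu)$ at any nondegenerate lower-level minimum.

We show that this reasoning breaks down for coupled copies of (2). The upper level can drive the lower level to a region where its curvature is comparable to $\mu$, however small $\mu$ is. There the damped hypergradient can simulate a game. Table 1 summarizes the consequences.

**Table 1.** Finding a small damped hypergradient at lower-level residual $\delta$.

| Lower level | Damping | Outcome | Reference |
|---|---|---|---|
| Smooth nonconvex | $\mu\asymp\delta^{1/4}$ | $\mathcal O(T^{-2/5})$ stated | Zhang et al. (2026) |
| Quartic, strict saddles | $\mu=\delta^\alpha$, $\alpha\le2/3$ | **PPAD-hard** | Theorem 1 |
| Quartic, strict saddles | $\mu=\delta^\alpha$, $\alpha>2/3$ | **Polynomial time** | Theorem 2 |
| Strict saddles, confined, at most 2 minima | Any $\mu>0$ | **A solution exists** | Theorem 3 |
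| Strict saddles, confined, at most 3 minima | $\mu\asymp\delta^{1/4}$ | **No solution need exist** | Theorem 3 |

A lower bound in this setting faces two difficulties. **(i)** The algorithm chooses $\mu$, so one instance must be hard at every scale. **(ii)** The algorithm may solve the lower level inexactly on purpose, and a small error can change a nearly singular Hessian substantially. Our contributions are as follows.

- **Lower Bound.** We build scale-invariant quartic instances on which every approximate solution with $\mu\ge\delta^{2/3}$ encodes an approximate Nash equilibrium.
- **Matching Algorithm.** We show that deliberate inexactness does help beyond this exponent. A linear tilt of size $\delta$ creates curvature of order $\delta^{2/3}$, which gives a polynomial-time method for every $\alpha>2/3$.
- **Existence Threshold.** We prove that three local minima are the fewest for which confined strict-saddle problems can have no damped stationary point.

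## 2 Related Work

**1) Hardness in BLO.** Chen et al. (2024) show that zero-respecting algorithms can fail to find small hypergradients for convex lower levels. Their obstruction is the slow convergence of the lower-level solver. Bolte et al. (2025) prove hardness results for global solutions. Jiang et al. (2025) study fold bifurcations, at which a local minimum disappears through a non-strict saddle. Our lower bound concerns stationarity and applies to all algorithms. Its lower levels have closed-form solutions and no folds.

**2) Damping and Equilibrium Computation.** Damping is known to correspond to a proximal term centered at the current solution (Bae et al., 2022; Vicol et al., 2022). Arbel and Mairal (2022) interpret warm-started methods as games. PPAD-hardness is known for constrained min-max problems (Daskalakis et al., 2021; Bernasconi et al., 2026), and we reduce from the games of Rubinstein (2018). To our knowledge, no earlier work proves hardness under vanishing damping or locates a critical damping exponent.

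**3) Tools.** The strict-saddle property of squared-variable formulations is known (Ding and Wright, 2023; Levin et al., 2025). Our tilt is a form of complementarity smoothing (Facchinei et al., 1999). The topology behind Theorem 3 is classical. O'Neill (1957) showed that continuous set-valued maps of a disc have fixed points when their values have at most two points, but need not when three are allowed; see also Bott (1952). Our contribution there is to realize the obstruction in a smooth strict-saddle landscape, in a way that survives inexact solves.

## 3 Damped Stationarity and the Quartic Lower-Level Class

Norms are Euclidean or spectral unless indicated. Write $H=\nabla^2_{yy}g(x,y)$. When $H+\mu I\succ0$, the *damped hypergradient* is

$$
G_\mu(x,y)=\nabla_xf-\nabla^2_{xy}g\,(H+\mu I)^{-1}\nabla_yf .
$$

**Assumption 1 (Smoothness).** The functions $f,g$ are twice differentiable. The maps $f$, $\nabla f$ and $\nabla g$ are Lipschitz, and $\nabla^2g$ is $\rho$-Lipschitz.

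**Definition 1 (The Metric of Zhang et al.).** A point $\tilde y$ is an $\epsilon'$-SOSP at $x$ if $\|\nabla_yg\|\le\epsilon'$ and $H\succeq-\sqrt{\rho\epsilon'}I$ there. Given $\sigma>0$, set $\mu=\sqrt{\rho\epsilon'}+\sigma$. Let $y_\mu^*$ minimize $g(x,y)+\frac\mu2\|y-\tilde y\|^2$ over the open ball of radius $\sigma/\rho$ around $\tilde y$. The metric is

$$
\Pi=\|G_\mu(x,y^*_\mu)\|^2+\epsilon'.
$$

PROBE uses $\epsilon'=\sigma^4/\rho$ and $\sigma\to0$. To study other amounts of damping, we separate the parameters.

**Definition 2 (Damped Stationarity).** A pair $(x,y)$ is *$(\eta,\delta,\mu)$-stationary* if

$$
\|G_\mu(x,y)\|\le\eta,\qquad \|\nabla_yg(x,y)\|\le\delta,\qquad H\succeq-\tfrac23\mu I .
$$

**Definition 3 (Quartic Instances).** Let $u=(y_1^2,\dots,y_q^2)$. A *quartic instance* has

$$
f(x,y)=F(x,u),\qquad g(x,y)=\tfrac14u^\top Qu-\tfrac12u^\top(Ax+b),
$$

where $Q\succeq mI\succ0$, $\nabla F$ is $\ell$-Lipschitz, and $\|\nabla_uF\|\le\nu$.

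Example (2) is a quartic instance with $p=q=1$. Put $Y=\operatorname{diag}(y)$ and $s=Qu-Ax-b$. Differentiation gives

$$
\nabla_yg=Ys,\qquad H=\operatorname{diag}(s)+2YQY,\qquad G_\mu=\nabla_xF+A^\top M_\mu\nabla_uF, \tag{3}
$$

where $M_\mu=2Y(H+\mu I)^{-1}Y$. If every $u_i>0$, then

$$
M_\mu=\Big(Q+\operatorname{diag}\Big(\frac{s_i+\mu}{2u_i}\Big)\Big)^{-1}. \tag{4}
$$

At an exact SOSP, (3) gives $u_is_i=0$ and $s\ge0$. These are the optimality conditions of a strongly convex quadratic program over $u\ge0$, whose solution we denote by $u^*(x)$. Hence every SOSP is a global minimizer and every saddle point is strict. Problem (1) amounts to minimizing $\Phi(x)=F(x,u^*(x))$. We assume $\Delta=\Phi(0)-\inf\Phi<\infty$.

## 4 The Proposed TILT Algorithm

Damping is one way to regularize the lower-level Hessian. The residual allowed in Definition 2 offers another, which raises the following question.

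> **Question.** How quickly must $\mu$ vanish, relative to $\delta$, for damped stationary points to be computable?

Our algorithm spends the residual on curvature. Set

$$
\tau=\frac{\delta}{2\sqrt q},\qquad \lambda=(m\tau^2)^{1/3},\qquad L=\ell\Big(1+\frac{\|A\|}m\Big)^2+\frac{3\nu\|A\|^2\|Q\|}{2m^2\lambda},
$$

and define

$$
u_\tau(x)=\arg\min_{u\ge0}\Big\{\tfrac14u^\top Qu-\tfrac12u^\top(Ax+b)-\tau\sum_i\sqrt{u_i}\Big\}. \tag{5}
$$

**Algorithm 1 (TILT).** Start at $x^0=0$. For $t=0,1,\dots$:

1. Compute $y^t=\sqrt{u_\tau(x^t)}$, coordinatewise.
2. Compute $d^t=G_\mu(x^t,y^t)$. If $\|d^t\|\le\eta$, return $(x^t,y^t)$.
3. Set $x^{t+1}=x^t-d^t/L$.

**1) Basic Idea.** Problem (5) minimizes $g-\tau\sum_i y_i$ over $y\ge0$. At its solution $H\succeq2\lambda I$, uniformly in $x$. Damping much smaller than $\lambda\asymp\delta^{2/3}$ is then harmless.

**2) Inner Loop.** Problem (5) is strongly convex in $u$, so proximal gradient descent solves it at a linear rate.

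**3) Outer Loop.** The tilt stays fixed throughout the run. Every update therefore decreases the same function, $\Phi_\tau(x)=F(x,u_\tau(x))$.

## 5 Complexity and Existence Analysis of Damped Stationarity

We first check that lower bounds for Definition 2 apply to $\Pi$.

**Lemma 1.** *In Definition 1, let $\gamma=\sqrt{\rho\epsilon'}$ and $\sigma\ge2\gamma$. Suppose $H$ is $\rho$-Lipschitz on the ball. Then at $y^*_\mu$ we have $\|\nabla_yg\|\le3\epsilon'$ and $H\succeq-2\gamma I\succeq-\frac23\mu I$.*

*Proof.* At distance $d\le\sigma/\rho$ from $\tilde y$, the augmented objective has radial derivative at least $\sigma d-\rho d^2/2-\epsilon'\ge\sigma d/2-\epsilon'$. This is positive on the boundary. So the minimizer is interior, at distance $d\le2\epsilon'/\sigma$. There $\|\nabla_yg\|=\mu d\le3\epsilon'$, and $H$ differs from its value at $\tilde y$ by at most $\rho d\le\gamma$. ∎

PROBE satisfies $\sigma\ge2\gamma$ as soon as $\sigma\le1/2$. Our main result follows.

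**Theorem 1 (Hardness).** *There are an absolute constant $\eta_0\in(0,1/2)$ and a family of quartic instances with these properties.*

1. *$F$ is linear and $b=0$. The matrix $Q$ is block diagonal, with blocks of size at most two and eigenvalues between positive absolute constants. All data are polynomially bounded in $p$.*
2. *The origin is the unique minimizer of $\Phi$. For every $\mu>0$, a $(0,0,\mu)$-stationary point exists.*
3. *It is PPAD-hard to find an $x$ such that $(x,y)$ is $(\eta_0,\delta,\mu)$-stationary for some $y$, some $\mu>0$ and some $\delta\le\mu^{3/2}$.*

In particular, reaching $\Pi\le\eta_0^2$ under the conditions of Lemma 1 with $\rho\ge1$ is PPAD-hard. Indeed, $\delta=3\epsilon'\le1$ and $\mu\ge3\sqrt{\epsilon'}\ge\delta^{2/3}$.

*Proof Sketch.* The proof, in Appendix A, has three steps.

- **Step 1) Fixing the Scale.** One copy of the lower level in (2) forces a coordinate $x_0$ to be proportional to $\mu$.
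- **Step 2) Confining the Strategies.** Two more copies per player confine $x_i/x_0$ to a short interval.
- **Step 3) Creating One-Way Interactions.** A two-variable block adds a chosen multiple of $x_j$ to coordinate $i$ of $G_\mu$, with no first-order effect on coordinate $j$. These blocks assemble a polymatrix game.

**Theorem 2 (Convergence of TILT).** *On any quartic instance, if $4\nu\|A\|\mu\le m\lambda\eta$, then TILT returns an $(\eta,\delta,\mu)$-stationary point with $H\succ0$. It makes at most*

$$
\frac{4L}{\eta^2}\Big(\Delta+2\nu\sqrt q\,(\tau/m)^{2/3}\Big)=\mathcal O\big(\delta^{-2/3}\eta^{-2}\big)
$$

*updates, for $\delta\le1$. Inner solves of inverse-polynomial accuracy suffice.*

Taking $\eta^2=\delta$ gives $\|G_\mu\|^2+\|\nabla_yg\|=\mathcal O(T^{-3/5})$ within $T$ updates. Together, the two theorems cover every exponent.

**Corollary 1 (Sharp Threshold).** *Fix $\alpha>0$. Given a quartic instance and $\epsilon\in(0,1)$, consider finding an $(\eta,\delta,\delta^\alpha)$-stationary point for any $\eta,\delta>0$ with $\eta^2+\delta\le\epsilon$.*

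- *If $\alpha>2/3$, the time and the number of evaluations of $\nabla F$ needed are polynomial in $1/\epsilon$, the input size, and $\|Q\|,1/m,\|A\|,\|b\|,\ell,\nu,\Delta$.*
- *If $\alpha\le2/3$, the task is PPAD-hard, even with $\epsilon$ constant and these parameters polynomially bounded.*

Beyond quartic instances, existence itself is an issue. We impose the strict-saddle property and prevent the upper level from escaping to infinity. Let $S(x)$ be the set of exact SOSPs of $g(x,\cdot)$.

**Assumption 2 (Strict Saddles and Confinement).** On a closed ball $\mathbb X$ centered at the origin, the sets $S(x)$ are nonempty, uniformly bounded, and consist of local minima. Moreover, $\langle G_\mu(x,y),x\rangle>0$ for $x\in\partial\mathbb X$ and $y\in S(x)$.

**Theorem 3 (Two versus Three Minima).**

1. *Let $\mu>0$. Under Assumptions 1 and 2, if $|S(x)|\le2$ on $\mathbb X$, then a $(0,0,\mu)$-stationary point exists.*
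2. *There is a $C^\infty$ instance with $p=q=2$ and $f\ge1$ that satisfies Assumptions 1 and 2 for every $\mu>0$. For all $x\in\mathbb R^2$, $S(x)$ consists of at most three points, all global minimizers. Yet $\|G_\mu\|>1/2$ at every exact SOSP. Moreover, for all sufficiently small $\sigma$ and $\epsilon'=\sigma^4/\rho$, we have $\Pi\ge1/4$ at every $x$ and every $\epsilon'$-SOSP.*

We add three remarks.

**First,** Theorem 3(2) contradicts Theorem 1 of Zhang et al. (2026). Their augmented objective depends on the center $\tilde y$ of the proximal term. Their proof telescopes its values without accounting for the change of center between iterations.

**Second,** their pointwise bias estimate does not prevent hardness. In Theorem 1, the Hessian at the lower-level minimizers is nonsingular for all $x$ outside finitely many hyperplanes, and $G_\mu\to\nabla\Phi$ at every such $x$. The convergence is not uniform.

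**Third,** example (2) cannot reveal the difficulty. If $Q$ is diagonal and $F=F_0(x)+c^\top u$, then at exact solutions, with $w=Ax+b$,

$$
G_\mu=\nabla F_0+\sum_i\frac{c_i}{Q_{ii}}\,\frac{2(w_i)_+}{2(w_i)_++\mu}\,\nabla w_i .
$$

This is a gradient field. Blocks of size two are the smallest that break this structure.

## 6 Conclusion

We determined the critical damping exponent for quartic strict-saddle lower levels. Damping $\delta^\alpha$ leads to a PPAD-hard problem for $\alpha\le2/3$ and to a polynomial-time problem for $\alpha>2/3$. For general strict-saddle lower levels, three local minima can remove all damped stationary points. It remains open whether the exponent $2/3$ extends to matrix factorizations.

## References

- Arbel, M. and Mairal, J. (2022). Non-convex bilevel games with critical point selection maps. *NeurIPS*.
- Bae, J., Ng, N., Lo, A., Ghassemi, M., and Grosse, R. (2022). If influence functions are the answer, then what is the question? *NeurIPS*.
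- Bernasconi, M., Castiglioni, M., Celli, A., and Hollender, A. (2026). The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000.
- Bolte, J., Le, Q.-T., Pauwels, E., and Vaiter, S. (2025). Geometric and computational hardness of bilevel programming. *Mathematical Programming*.
- Bott, R. (1952). On the third symmetric potency of $S_1$. *Fundamenta Mathematicae*, 39.
- Bredon, G. (1972). *Introduction to Compact Transformation Groups*. Academic Press.
- Chen, L., Xu, J., and Zhang, J. (2024). On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. *COLT*.
- Daskalakis, C., Skoulakis, S., and Zampetakis, M. (2021). The complexity of constrained min-max optimization. *STOC*.
- Ding, L. and Wright, S. J. (2023). On squared-variable formulations. arXiv preprint.
- Facchinei, F., Jiang, H., and Qi, L. (1999). A smoothing method for mathematical programs with equilibrium constraints. *Mathematical Programming*, 85.
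- Ghadimi, S. and Wang, M. (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- Ji, K., Yang, J., and Liang, Y. (2021). Bilevel optimization: Convergence analysis and enhanced design. *ICML*.
- Jiang, X., Li, J., Bi, J., Hong, M., and Zhang, S. (2025). A correspondence-driven approach for bilevel decision-making with nonconvex lower-level problems. arXiv:2509.01148.
- Levin, E., Kileel, J., and Boumal, N. (2025). The effect of smooth parametrizations on nonconvex optimization landscapes. *Mathematical Programming*.
- O'Neill, B. (1957). Induced homology homomorphisms for set-valued maps. *Pacific Journal of Mathematics*, 7.
- Rubinstein, A. (2018). Inapproximability of Nash equilibrium. *SIAM Journal on Computing*, 47. arXiv:1405.3322.
- Vicol, P., Lorraine, J., Pedregosa, F., Duvenaud, D., and Grosse, R. (2022). On implicit bias in overparameterized bilevel optimization. *ICML*.
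- Zhang, Z., Yu, M., Velasquez, A., Bastian, N. D., and Liu, J. (2026). To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity. arXiv:2609.30501.

# Appendix

## A Proof of Theorem 1

Rubinstein (2018, Theorem 1) proves that, for some constant accuracy, finding an approximate Nash equilibrium is PPAD-complete in polymatrix games of degree three with two actions per player and bounded payoffs.

Encode player $i$'s mixed strategy by $\xi_i\in[-1,1]$. After rescaling payoffs, the part of her cost that depends on $\xi_i$ is $\xi_i\phi_i(\xi)$, where

$$
\phi_i(\xi)=k_i+\sum_{j\sim i}K_{ij}\xi_j,\qquad |k_i|,|K_{ij}|\le1 .
$$

Thus, for an absolute $\epsilon_0>0$, it is PPAD-hard to find $\xi\in[-1,1]^n$ with

$$
\xi_i\phi_i(\xi)+|\phi_i(\xi)|\le\epsilon_0\quad\text{for all } i. \tag{6}
$$

**Part $\mathcal A$: Construction.** The upper-level variables are $x_0,x_1,\dots,x_n$. A *block* has its own lower-level variables, a matrix $Q$, a linear *input* $w(x)$ and a *weight* $c$. It adds $\frac14u^\top Qu-\frac12u^\top Qw(x)$ to $g$ and $c^\top u$ to $F$. By (3), it has $s=Q(u-w)$ and contributes

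$$
\sum_k(QM_\mu c)_k\nabla w_k \tag{7}
$$

to $G_\mu$. Let $r\le1/200$ be a small positive rational constant, and let $W,B$ be specified in Part $\mathcal B$. We use three kinds of blocks.

- One scalar *scale block* has $Q=1$, input $x_0$ and weight $B$.
- For each player $i$, two scalar *wall blocks* have $Q=1$, inputs $(\pm x_i-rx_0)/r^2$ and weight $Wr^2$.
- For each ordered adjacent pair $(i,j)$, an *edge block* has

$$
Q=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad w=\begin{pmatrix}10x_0+x_i-62x_j\\10x_0+x_j\end{pmatrix},\qquad c=\frac{K_{ij}}\kappa\,\bar c,
$$

where $\bar c=(1,41/20)^\top$ and $\kappa=1/12810$.

Finally, we add to $F$ the linear function

$$
-\tfrac23Bx_0+r\sum_ik_ix_i-\sum_{(i,j)}\frac{K_{ij}}\kappa(x_i-60x_j). \tag{8}
$$

Set $\eta_0=r^2$. It suffices to prove hardness for $\delta\le r^3\mu^{3/2}$. Indeed, an $(\eta,\delta,\mu)$-stationary point for $r^6g$ is $(\eta,\delta/r^6,\mu/r^6)$-stationary for $g$, and $\delta\le\mu^{3/2}$ implies $\delta/r^6\le r^3(\mu/r^6)^{3/2}$. The instance in the theorem is $(f,r^6g)$.

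The substitution $(x,y,\mu)\mapsto(\theta x,\sqrt\theta y,\theta\mu)$ multiplies $H$ by $\theta$ and $\nabla_yg$ by $\theta^{3/2}$. It leaves $M_\mu$ and $G_\mu$ unchanged. Our decoding uses only the ratios $x_i/x_0$, so we may assume

$$
\mu=1,\qquad \|Ys\|\le r^3,\qquad H+I\succeq\tfrac13I. \tag{9}
$$

Write $M$ and $G$ for $M_1$ and $G_1$, and $G^{(i)}$ for coordinate $i$ of $G$.

**Part $\mathcal B$: Bounds valid at every point satisfying (9).** If $u_k\ge1$, then $|s_k|\le r^3$. If $u_k<1$, then $H_{kk}=s_k+2Q_{kk}u_k\ge-2/3$ gives $s_k\ge-5$. Since $Q\succeq I$,

$$
2Y^2\preceq2YQY\preceq H+5I\preceq13(H+I).
$$

Hence $0\preceq M\preceq13I$.

In a scalar block, $M$ is the number

$$
t=\frac{2u}{2u+s+1}=\frac{2u}{3u+1-w}\in[0,13],
$$

whose denominator is positive. It has three properties.

- **(S1)** If $w\le0$, then $t\le2r^2$. Here $s\ge u$, so $u^{3/2}\le r^3$ and $t\le2u$.
- **(S2)** If $w>1$, then $t>2/3$. This follows from the second formula for $t$.
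- **(S3)** If $|t-2/3|\le\theta\le1/12$, then $|w-1|\le21\theta$. Indeed, $u\ge4$ would give $t\ge4/5$. So $u<4$, and $|1-w|=u|2-3t|/t\le21\theta$.

Let $t_0$ and $t_i^\pm$ be these numbers for the scale and wall blocks. By (7),

$$
G^{(0)}=B(t_0-\tfrac23)+R_0,\qquad G^{(i)}=W(t_i^+-t_i^-)+R_i . \tag{10}
$$

For $i\ge1$, the remainder $R_i$ comes from (8) and at most six edge blocks. There is an absolute constant $C_1$, independent of $r,W,B$, such that:

- $|R_i|\le C_1$ for $i\ge1$;
- the edge blocks contribute at most $C_1n$ to $|R_0|$;
- the edge blocks and the last two terms of (8) contribute at most $C_1(n|x_0|+\sum_{i\ge1}|x_i|)$ to $\Phi(x)$ in absolute value.

The first two bounds use $\|M\|\le13$. The third uses $\|u^*\|\le\sqrt3\|w\|$ in an edge block, since $u^*$ is the projection of $w$ onto the nonnegative orthant in the $Q$-norm. Now set

$$
W=3(C_1+1),\qquad C_2=26W+C_1,\qquad B=21(C_2n+1)/r^2 .
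$$

Then $|R_0|\le C_2n$. Also, (S1) and (S2) give

$$
x_0\ge0\ \text{ and }\ \pm x_i>rx_0+r^2\quad\Longrightarrow\quad \pm G^{(i)}\ge W(\tfrac23-2r^2)-C_1>1 . \tag{11}
$$

**Part $\mathcal C$: Decoding.** Suppose in addition that $\|G\|\le r^2$. By (10), $|t_0-2/3|\le r^2/21$. Then (S3) and (11) give

$$
|x_0-1|\le r^2,\qquad |x_i|\le rx_0+r^2\le2r . \tag{12}
$$

Consider an edge block. By (12), both inputs are at least $9$. For each coordinate, either $u_k\ge1$ and $|s_k|\le1$, or $u_k<1<w_k$ and $s_k\ge-5$. Therefore

$$
\|u-w\|^2\le(u-w)^\top s\le5\sqrt2\,\|u-w\| .
$$

So $\|u-w\|<8$, and both $u_k$ exceed $1$. It follows that $\|u-w\|\le\|s\|\le r^3$.

From here on, $\mathcal O(\cdot)$ hides constants independent of $r$ and $n$. By (4),

$$
QM\bar c=\Gamma(w)+\mathcal O(r^3),\qquad \Gamma(w)=Q\Big(Q+\operatorname{diag}\Big(\frac1{2w_k}\Big)\Big)^{-1}\bar c .
$$

We chose $\bar c=(Q+I/20)e_2$. Hence, at $w=(10,10)$,

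$$
\Gamma=Qe_2=\binom12,\qquad \partial_{w_1}\Gamma=0,\qquad \partial_{w_2}\Gamma=\frac1{200}\,Q\Big(Q+\frac I{20}\Big)^{-1}e_2=\kappa\binom1{62}.
$$

Taylor's theorem and (12) give

$$
QM\bar c=\binom12+\kappa x_j\binom1{62}+\mathcal O(r^2).
$$

Together with its term in (8), the block therefore contributes $K_{ij}x_j+\mathcal O(r^2)$ to $G^{(i)}$. Its contribution to $G^{(j)}$ is

$$
\frac{K_{ij}}\kappa\big[-62(1+\kappa x_j)+(2+62\kappa x_j)+60\big]+\mathcal O(r^2)=\mathcal O(r^2).
$$

Let $\xi_i$ be the projection of $x_i/(rx_0)$ onto $[-1,1]$. By (12), $x_i=r\xi_i+\mathcal O(r^2)$. Substituting into (10), we obtain an absolute constant $C_3$ with

$$
\big|W(t_i^+-t_i^-)+r\phi_i(\xi)\big|\le C_3r^2 .
$$

If $\phi_i(\xi)>(C_3+2W)r$, then $t_i^->2r^2$. By (S1), $x_i<-rx_0$, so $\xi_i=-1$ and the left side of (6) is zero. The case $\phi_i(\xi)<-(C_3+2W)r$ is symmetric. In the remaining case, the left side of (6) is at most $2(C_3+2W)r$. Choosing $r\le\epsilon_0/(2C_3+4W)$ proves item 3. Item 1 is immediate from the construction.

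**Part $\mathcal D$: Existence and the true solution.** The map $x\mapsto G(x,\sqrt{u^*(x)})$ is continuous, because $u^*$ is continuous and $H\succeq0$ at exact solutions. Consider it on $[0,2]\times[-1,1]^n$.

At $x_0=0$ we have $t_0=0$, so $G^{(0)}<0$. At $x_0=2$ we have $t_0=4/5$, so $G^{(0)}>0$. By (11), $\pm G^{(i)}>0$ at $x_i=\pm1$. The Poincaré–Miranda theorem states that a continuous field on a box with these opposite signs on opposite faces has a zero. Rescaling gives a zero for every $\mu>0$.

Finally, a scalar block has $u^*=w_+$. Therefore

$$
\Phi(x)\ge\frac B3|x_0|+W\sum_{i\ge1}\big(|x_i|-|x_0|\big)-C_1\Big(n|x_0|+\sum_{i\ge1}|x_i|\Big)\ge\|x\|_1 .
$$

Since $\Phi(0)=0$, item 2 follows. ∎

## B Proofs of Theorem 2 and Corollary 1

**Part $\mathcal A$: Curvature.** The minimizer of (5) is positive, since $\sqrt{u_i}$ has infinite slope at zero. Its optimality condition is $s_i=\tau/\sqrt{u_i}$. Thus $\nabla_yg=\tau\mathbf 1$, which has norm $\delta/2$.

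Let $D=\operatorname{diag}(\tau/(2u_i^{3/2}))$. Implicit differentiation and (4) show that $u_\tau$ has Jacobian $M_0A$, where $M_0=(Q+D)^{-1}$. Hence $\nabla\Phi_\tau=G_0$. By the AM–GM inequality,

$$
u_i(m+D_{ii})=mu_i+\frac\tau{4\sqrt{u_i}}+\frac\tau{4\sqrt{u_i}}\ge3\Big(\frac{m\tau^2}{16}\Big)^{1/3}\ge\lambda. \tag{13}
$$

It follows that $H=2Y(Q+D)Y\succeq2\lambda I$.

**Part $\mathcal B$: Bias.** By (13), $\operatorname{diag}(\mu/(2u_i))\preceq\frac\mu{2\lambda}(Q+D)$. So $(1+\frac\mu{2\lambda})^{-1}M_0\preceq M_\mu\preceq M_0$. Since $\|M_0\|\le1/m$,

$$
\|G_\mu-\nabla\Phi_\tau\|\le\frac{\nu\|A\|\mu}{2m\lambda}\le\frac\eta8 .
$$

**Part $\mathcal C$: Smoothness.** Let a dot denote differentiation along a unit vector $e$. Then $\|\dot u\|\le\|A\|/m$ and

$$
(mI+D)\dot u=Ae-(Q-mI)\dot u .
$$

The right side has norm at most $\|A\|\|Q\|/m$. By (13), $|\dot u_i|/u_i\le\|A\|\|Q\|/(m\lambda)$.

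Next, $\dot D_{ii}=-\frac32D_{ii}\dot u_i/u_i$ and $\dot M_0=-M_0\dot DM_0$. Using $M_0DM_0\preceq M_0$, we get

$$
\|\dot M_0\|\le\frac{3\|A\|\|Q\|}{2m^2\lambda}.
$$

Hence $\nabla\Phi_\tau=\nabla_xF+A^\top M_0\nabla_uF$ is $L$-Lipschitz.

**Part $\mathcal D$: Descent.** Put $v=u_\tau-u^*$, and let $s^*$ be the value of $s$ at $u^*$. Complementarity gives $v^\top s^*\ge0$. Therefore

$$
m\|v\|^2\le v^\top(s-s^*)\le\tau\sum_i\frac{v_i}{\sqrt{u_{\tau,i}}}\le\tau\sum_i|v_i|^{1/2}\le\tau q^{3/4}\|v\|^{1/2}.
$$

Thus $\|v\|\le\sqrt q(\tau/m)^{2/3}$, and

$$
\Phi_\tau(0)-\inf\Phi_\tau\le\Delta_\tau:=\Delta+2\nu\sqrt q\,(\tau/m)^{2/3}.
$$

Whenever $\|d^t-\nabla\Phi_\tau(x^t)\|\le\eta/4$ and $\|d^t\|>\eta$, the descent lemma gives

$$
\Phi_\tau(x^{t+1})\le\Phi_\tau(x^t)-\frac{\|d^t\|^2}{4L}.
$$

Summing bounds the number of updates by $4L\Delta_\tau/\eta^2$. It also gives $\|x^t\|\le4\Delta_\tau/\eta$.

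**Part $\mathcal E$: Inexact solves.** Since $\|u^*(x)\|\le\|Ax+b\|/m$, the exact inner solutions are polynomially bounded along the run. They satisfy $H\succeq2\lambda I$. By (3), there is an inverse-polynomial radius around each of them within which $H\succeq\lambda I$, $\|\nabla_yg\|\le\delta$, and $G_\mu$ changes by at most $\eta/8$. Part $\mathcal D$ allows this error.

Proximal gradient descent on (5), with step $2/\|Q\|$, contracts $\|u-u_\tau\|$ by $1-m/\|Q\|$ per step. Its proximal map consists of scalar monotone equations, solvable by bisection. Since $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$, it reaches the required radius in polynomial time. This proves Theorem 2. ∎

*Proof of Corollary 1.* If $\alpha>2/3$, take $\eta=\sqrt{\epsilon/2}$ and an inverse-polynomial $\delta\le\epsilon/2$ with

$$
4\nu\|A\|(4q)^{1/3}\,\delta^{\alpha-2/3}\le m^{4/3}\eta .
$$

Theorem 2 then applies. If $\alpha\le2/3$, then $\mu=\delta^\alpha\ge\delta^{2/3}$, so Theorem 1 applies with $\epsilon=\eta_0^2$. ∎

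## C Proof of Theorem 3

**Part $\mathcal A$: At most two minima.** The map $S$ is bounded and has closed graph, so it is upper semicontinuous.

Each $y\in S(x)$ is a strict local minimum. Otherwise nearby points of equal value would give infinitely many local minima. So on every small sphere around $y$, the minimum of $g(x,\cdot)$ exceeds $g(x,y)$. This persists for nearby $x'$ and produces a point of $S(x')$ inside the sphere. Hence $S$ is continuous in the Hausdorff metric.

Suppose $G_\mu$ has no zero on the graph of $S$. Then

$$
x\mapsto\big\{G_\mu(x,y)/\|G_\mu(x,y)\|:y\in S(x)\big\}
$$

maps $\mathbb X$ continuously into the space of one- and two-point subsets of $\mathbb S=\mathbb S^{p-1}$. This space is $(\mathbb S\times\mathbb S)/\mathbb Z_2$. By confinement, normalized linear interpolation deforms the boundary map to $x\mapsto\{x/\|x\|\}$. Thus the diagonal map $\mathbb S\to(\mathbb S\times\mathbb S)/\mathbb Z_2$ is null-homotopic.

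For $p=1$ this is impossible, because the target is discrete. For $p\ge2$, we use the fact that the rational cohomology of a quotient of a compact manifold by a finite group is the invariant part of the manifold's cohomology (Bredon, 1972, Chapter III). Let $\zeta$ generate $H^{p-1}(\mathbb S;\mathbb Q)$. The invariant class $\zeta\times1+1\times\zeta$ pulls back along the diagonal to $2\zeta\ne0$, a contradiction. This proves item 1.

**Part $\mathcal B$: A family of potentials on the circle.** Let $\psi(\theta)=1/(1-\cos\theta)$ and $E=e^{-\psi}$, extended smoothly by $E(0)=0$. Let $\mathcal V$ consist of the functions

$$
V(\theta)=\prod_{i=1}^kE(\theta-\theta_i)^{\omega_i},\qquad k\le3,\quad \omega_i\ge\tfrac13,\quad \sum_i\omega_i=1 .
$$

Each has between one and three zeros. Since $\psi''=(2+\cos\theta)\psi^2\ge1/4$, we have $(\log V)''\le-1/4$ wherever $V>0$. Equivalently,

$$
V_\theta^2-VV_{\theta\theta}\ge V^2/4 . \tag{14}
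$$

Call a smooth family in $\mathcal V$ *admissible* if all its first and second derivatives, in $\theta$ and in the parameters, are bounded by a constant times $V^{3/4}$. A family with smooth $\theta_i,\omega_i$ on a compact parameter set is admissible. To see this, put $\Lambda=-\log V$. Then $\psi(\theta-\theta_i)\le3\Lambda$, $|\psi'|\le\sqrt2\psi^{3/2}$ and $\psi''\le3\psi^2$. So the derivatives are $\mathcal O((1+\Lambda)^3e^{-\Lambda})$.

Admissibility is preserved by smooth reparametrization, and by concatenating families that are constant near the junction. The usual construction of the fundamental group therefore applies to admissible loops and homotopies based at $E$. For $\varphi\in[0,2\pi]$, consider the loops

$$
a(\varphi)=E(\cdot-\varphi),\qquad c_\omega(\varphi)=E(\cdot-\varphi)^\omega E^{1-\omega}.
$$

Varying $\omega$ shows that $c_{1/2}$ and $c_{1/3}$ have the same class, denoted $[c]$.

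For $k=2,3$, map the $k$-torus into $\mathcal V$ by $(\theta_i)\mapsto\prod_iE(\cdot-\theta_i)^{1/k}$. This sends the diagonal loop to $a$ and each coordinate loop to $c_{1/k}$. In a torus, the diagonal is homotopic to the product of the coordinate loops. Hence

$$
[a]=[c]^2=[c]^3 .
$$

It follows that $[c]$ and $[a]$ are trivial. Reading a null-homotopy of $a$ in polar coordinates gives an admissible family $V(x,\theta)$, $x\in\mathbb R^2$, with

$$
V(x,\theta)=E(\theta-\arg x)\qquad\text{for }\|x\|\ge1 . \tag{15}
$$

**Part $\mathcal C$: The instance.** Write $y\in\mathbb R^2$ in polar coordinates $(R,\theta)$. Let $U(R)=\frac12R^2-2\sqrt{1+R^2}$. Let $\chi\ge0$ be smooth, supported in $[1,3]$, and equal to $1$ on $[3/2,2]$. Define

$$
f(x,y)=\sqrt{1+\|x+y\|^2},\qquad g(x,y)=U(R)+\beta\chi(R)V(x,\theta).
$$

All derivatives of $V$ are bounded, by compactness and (15). So Assumption 1 holds.

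The derivative $U'$ vanishes only at $0$ and $\sqrt3$. Choose $\beta>0$ so that $\beta|\chi'|\le|U'|/2$ everywhere. Since $V\le1$, every critical point of $g(x,\cdot)$ has $R=0$ or $R=\sqrt3$.

At $R=0$, the Hessian is $-I$. At $R=\sqrt3$, a critical point with $V>0$ has $V_{\theta\theta}<0$ by (14). Hence $S(x)$ consists of the points with $R=\sqrt3$ and $V=0$. There are at most three, and all are global minimizers.

At these points, admissibility gives $\nabla^2_{xy}g=0$. So for every $\mu>0$,

$$
G_\mu=\nabla_xf=\frac{x+y}{\sqrt{1+\|x+y\|^2}} .
$$

If $\|x\|\le1$, then $\|x+y\|\ge\sqrt3-1>0.7$. If $\|x\|\ge1$, then $y=\sqrt3x/\|x\|$ by (15), so $\|x+y\|>\sqrt3$ and $G_\mu$ points outward. Thus Assumption 2 holds on the unit ball, and $\|G_\mu\|>0.57$ at every exact SOSP.

**Part $\mathcal D$: Inexact SOSPs.** Let $\epsilon'=\sigma^4/\rho$ and $\sigma\to0$. All estimates below are uniform in $x$. By Lemma 1, the point $y=y_\mu^*$ satisfies $\|\nabla_yg\|=\mathcal O(\sigma^4)$ and $H\succeq-2\sigma^2I$.

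The radial derivative has magnitude at least $|U'|/2$, and $H$ is close to $-I$ near the origin. Hence $R\to\sqrt3$, and we may assume $\chi=1$ near $y$.

The gradient then has polar components $U'(R)$ and $\beta V_\theta/R$. The tangential entry of $H$ is $U'(R)/R+\beta V_{\theta\theta}/R^2$. Therefore

$$
|V_\theta|=\mathcal O(\sigma^4),\qquad V_{\theta\theta}\ge-\mathcal O(\sigma^2).
$$

By (14), $V=\mathcal O(\sigma^2)$. Admissibility gives $\|\nabla^2_{xy}g\|=\mathcal O(\sigma^{3/2})$. Since $\|(H+\mu I)^{-1}\|\le3/\sigma$ and $\|\nabla_yf\|\le1$,

$$
\|G_\mu-\nabla_xf\|=\mathcal O(\sigma^{1/2}).
$$

For small $\sigma$ we still have $\|x+y\|>0.7$. When $\|x\|\le1$, this follows from $R\to\sqrt3$. When $\|x\|\ge1$, it follows from (15), because $V\to0$ forces $\langle x,y\rangle>0$. Thus $\|G_\mu\|\ge1/2$ and $\Pi\ge1/4$. ∎

## D Scope and Implications of the Results

**The obstruction concerns the damped hypergradient.** In our hard instances and our counterexample, the second-order surrogate of Zhang et al. is exact, because every SOSP is a global minimizer. Our results do not weaken their case for avoiding saddle points.

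**The two negative results have different hypotheses.** Theorem 1 rules out polynomial-time algorithms unless PPAD is solvable in polynomial time. Like (2), its instances satisfy Assumption 1 on bounded sets. Theorem 3(2) is unconditional, and its instance satisfies Assumption 1 globally.

**Some cases are not settled.** We do not treat $\sigma<2\sqrt{\rho\epsilon'}$ in Definition 1, a range that PROBE leaves once $\sigma\le1/2$. The $\mathcal O(T^{-3/5})$ rate of TILT uses less damping than $\Pi$ permits, and we do not claim that this rate is optimal. The sharp statement is the damping exponent $2/3$ for quartic instances.
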